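# Relaxations without New Variables: Global Parabolic vs. General Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global parabolic (PARA) relaxations replace a constraint $f(x)\le y$ of a mixed-integer nonlinear program by finitely many inequalities $p(x)\le y$ with quadratic $p$. Unlike piecewise linear relaxations, they add no variables. Arbitrary quadratic inequalities in $(x,y)$ share this advantage, so one may ask how much is lost by using parabolas only.

We answer this for every fixed $f$ that is real analytic on a compact interval and whose graph is not a conic arc. As the tolerance $\varepsilon$ tends to zero, the least number of quadratic inequalities has order $\varepsilon^{-1/4}$ if $f$ is convex or concave, and order $\varepsilon^{-1/2}$ otherwise. Parabolas need order $\varepsilon^{-1/2}$ in both cases. Hence PARA has optimal order exactly when $f$ has an inflection point. For a single inflection point, we also find the asymptotic constant of the optimum.

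The obstruction disappears when the sine and cosine of one variable are relaxed together. The optimal order on a fixed interval is then $\varepsilon^{-1/7}$, and an explicit formula attains it. On a full period with $\varepsilon=10^{-3}$, it needs 8 inequalities where the published PARA approximations use 183. Our results concern numbers of constraints, not solution times.

**Keywords:** mixed-integer nonlinear programming, relaxations, quadratic constraints, lower bounds.

## 1. Introduction

Solvers for mixed-integer nonlinear programs (MINLPs) decompose factorable constraints into products and univariate functions such as $\exp$, $\ln$ and $\sin$. Each of these functions is then relaxed to a prescribed tolerance $\varepsilon$. The size of the resulting model depends on how economically one planar curve can be enclosed.

The standard choice is a piecewise linear (PWL) relaxation. For a smooth non-affine function, it needs order $\varepsilon^{-1/2}$ pieces [5], and lower bounds in several variables have recently been computed in [4]. For curves with nonvanishing curvature, piecewise conics reduce the count to $O(\varepsilon^{-1/5})$ [7, 13]. However, a piece is valid only on its own interval, so binary variables are needed to select it.

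Göß, Burlacu and Martin [9] avoid these variables by using parabolas that underestimate $f$ on its whole domain. Göß [8] gave a fast method for computing such PARA relaxations and proved that $O(1/\varepsilon)$ parabolas suffice for Lipschitz functions. In his experiments, PARA gains on PWL as the tolerance decreases, especially for (co)sine constraints. He attributes this to the unchanged dimension of the problem.

For smooth functions and quadratic minorants with a common, sufficiently negative Hessian, the order $\varepsilon^{-1/2}$ and its constant are known from Gaubert, McEneaney and Qu [6]. This lower bound says nothing about inequalities that contain $xy$ or $y^2$, although these keep the dimension too. Such inequalities are fitted numerically to scalar relations in [11], and exact descriptions of polygons by polynomials of bounded degree are counted in [1]. We know of no earlier result on the optimal number of general quadratic inequalities for a smooth constraint.

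We determine the order of this number for analytic, non-conic $f$. If $f$ has an inflection point, no quadratic relaxation in $(x,y)$ improves on the best PARA relaxation by more than a constant factor depending on $f$ and its domain. Otherwise, as for $\exp$ and $\ln$, the order drops to its square root. We then treat the pair $s=\sin x$, $c=\cos x$, which occurs in the polar form of alternating current optimal power flow [2] and is commonly relaxed by convex envelopes [12]. Quadratic inequalities in these three variables have optimal order $\varepsilon^{-1/7}$.

Two of our tools are borrowed. The lower bound at an inflection point adapts the hiding sets of Kaibel and Weltge [10] from linear to quadratic inequalities; the clique bounds in [4] follow a related idea. Our explicit formulas come from Padé and Hermite–Padé approximation of exponentials [3, 14], and we claim no novelty for the scalar inequalities behind them.

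Section 2 defines the quantities to be counted. Section 3 contains the results, and Section 4 compares them with the numbers in [8]. Section 5 concludes. The more technical proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Notation

The domain $\mathcal D=[\underline x,\overline x]$ has length $|\mathcal D|>0$. Throughout, $f$ is real analytic on an open interval containing $\mathcal D$. Its tangent at $\tau$ is
$$\ell_\tau(x)=f(\tau)+f'(\tau)(x-\tau).$$
An *inflection point* is an interior point of $\mathcal D$ at which $f''$ changes sign. The graph of $f$ is always taken over $\mathcal D$.

Asymptotic statements refer to $\varepsilon\to0$ with $f$ and $\mathcal D$ fixed. The letter $C$ denotes positive constants that do not depend on $\varepsilon$ and may change between occurrences.

### 2.2. Mathematical Problem

A *quadric* is a real polynomial $q$ of total degree at most two. It stands for the constraint $q\ge0$, and it *cuts off* the points at which it is negative. We call $f$ *non-conic* if no nonzero quadric vanishes on its graph.

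The *depth* of $(x,y)\in\mathcal D\times\mathbb R$ is $f(x)-y$. A quadric is *valid* if it is nonnegative at all points of depth at most $0$. It is *graph-valid* if it is nonnegative on the graph. We count how many quadrics are needed to cut off all points of depth greater than $\varepsilon$:

- $N_0(f,\varepsilon)$ is the least number of graph-valid quadrics.
- $N(f,\varepsilon)$ is the least number of valid quadrics.
- $N_{\rm para}(f,\varepsilon)$ is the least number of valid quadrics of the form $y-p(x)$.

Clearly $N_0\le N\le N_{\rm para}$. We prove lower bounds for $N_0$ and upper bounds for $N$. The orders we obtain therefore also hold for the equation $y=f(x)$, which needs at least $N_0(f,\varepsilon)$ and at most $N(f,\varepsilon)+N(-f,\varepsilon)$ quadrics.

### 2.3. Piecewise Linear and Parabolic Models

For an interval $J\subseteq\mathcal D$, let $P(J,\varepsilon)$ be the least number of pieces of a linear interpolation of $f$ on $J$ with error at most $\varepsilon$. The error of a chord over an interval of length $h$ lies between $h^2\min|f''|/8$ and $h^2\max|f''|/8$. Riemann sums give the classical formula
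$$\lim_{\varepsilon\to0}\sqrt{8\varepsilon}\,P(J,\varepsilon)=\int_J\sqrt{|f''|}.\tag{1}$$
The best PWL relaxation has the same asymptotic size, as follows from [5] with two-sided error $\varepsilon/2$.

For $M>\max_{\mathcal D}|f''|$, the parabola $\ell_\tau(x)-\frac M2(x-\tau)^2$ underestimates $f$ with error at most $M(x-\tau)^2$. Equidistant points $\tau$ give
$$N_{\rm para}(f,\varepsilon)\le\left\lceil\tfrac12|\mathcal D|\sqrt{M/\varepsilon}\right\rceil.\tag{2}$$
In particular, $O(1)$ valid quadrics cut off all points deeper than any fixed $d_0>0$.

## 3. Counting Quadrics

### 3.1. One Constraint

We begin with the effect of an inflection point. Next to it lies a convex arc whose tangents meet the graph again. The first lemma shows that such an arc needs as many quadrics as linear pieces.

**Lemma 1 (Hidden convex arcs).** *Let $x_0<\alpha<\beta$ lie in $\mathcal D$, let $f$ be convex on $[\alpha,\beta]$, and let $0<\varepsilon<\ell_\beta(x_0)-f(x_0)$. Then*
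$$N_0(f,\varepsilon)\ge P([\alpha,\beta],\varepsilon).$$

*Proof.* Let $n=P([\alpha,\beta],\varepsilon)$. We may assume $n\ge2$. By compactness, a best interpolation with at most $n-1$ pieces exists, and its error exceeds $\varepsilon$. Choose $\varepsilon'>\varepsilon$ smaller than both this error and $\ell_\beta(x_0)-f(x_0)$.

Let $e(s,t)$ be the error of the chord over $[s,t]\subseteq[\alpha,\beta]$. It is continuous and, by convexity, monotone under inclusion. Put $t_1=\alpha$. While $e(t_i,\beta)>\varepsilon'$, choose $t_{i+1}\in(t_i,\beta)$ with $e(t_i,t_{i+1})=\varepsilon'$. By the choice of $\varepsilon'$, this yields at least $n$ points. All of
$$A_i=(t_i,f(t_i)-\varepsilon'),\qquad i=1,\dots,n,$$
must be cut off. We show that a graph-valid quadric $q$ cuts off at most one of them.

For $i<j$, let $y=L(x)$ be the line through $A_i$ and $A_j$. Since $e(t_i,t_j)\ge\varepsilon'$, it meets the graph at some $x_2\in(t_i,t_j)$. Its slope is at most $f'(t_j)$, and $t\mapsto\ell_t(x_0)$ is nonincreasing on $[\alpha,\beta]$. Hence
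$$L(x_0)\ge\ell_{t_j}(x_0)-\varepsilon'\ge\ell_\beta(x_0)-\varepsilon'>f(x_0).$$
So the line also meets the graph at some $x_1\in(x_0,t_i)$.

Suppose that $q$ cuts off $A_i$ and $A_j$. Then $q(x,L(x))$ has the signs $\ge0$, $<0$, $\ge0$, $<0$ at $x_1<t_i<x_2<t_j$. The first three signs force its coefficient of $x^2$ to be positive, and the last three force it to be negative. This is a contradiction. ∎

The second lower bound needs no inflection point. A conic can touch the graph to fifth order, but it then crosses the graph. Validity therefore limits the contact to order four at a typical point.

**Lemma 2 (Even contact).** *If $f$ is non-conic, then $N_0(f,\varepsilon)=\Omega(\varepsilon^{-1/4})$ and $N_{\rm para}(f,\varepsilon)=\Omega(\varepsilon^{-1/2})$.*

*Proof.* Let $V$ be the space of all quadrics or the span of $1,x,x^2,y$. Its dimension is $n=6$ or $n=4$, respectively. The functions $g_q(x)=q(x,f(x))$ with $q\in V$ form an $n$-dimensional space of analytic functions. Its Wronskian is therefore nonzero at some interior point $x_0$.

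Fix a norm on $V$, and let $S$ be the compact set of graph-valid $q\in V$ of norm one. For $q\in S$, the function $g_q$ vanishes at $x_0$ to order at most $n-1$. Since $g_q\ge0$, the order is even and hence at most $n-2$.

By compactness and equicontinuity, there are $c_0>0$ and an interval $J\subseteq\mathcal D$ around $x_0$ with the following property: every $q\in S$ has an index $j\le n-2$ such that $|g_q^{(j)}|\ge c_0$ throughout $J$.

Put a grid of width $h\le1$ on $J$, and consider the points of depth $2\varepsilon$ over it. If $q\in S$ cuts off the point over $t$, then $0\le g_q(t)\le C\varepsilon$. If this happens at $j+1$ grid points, the mean value theorem for divided differences gives
$$c_0/j!\le|g_q[t_0,\dots,t_j]|\le(j+1)C\varepsilon h^{-j}\le nC\varepsilon h^{-(n-2)}.$$
This fails when $h$ is a sufficiently large constant times $\varepsilon^{1/(n-2)}$. Each quadric then cuts off at most $n-2$ of at least $|J|/h$ points. ∎

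Conversely, contact of order four is compatible with global validity where $f''<0$. The same holds where $f''>0$ and the tangent stays strictly below the rest of the graph. We state this in normalized coordinates.

**Lemma 3 (Fourth-order cuts).** *For every $M\ge1$ there is $r\in(0,1]$ with the following property. Let $I\ni0$ be an interval, and let $\varphi\in C^4(I)$ satisfy*

- *$\varphi(0)=\varphi'(0)=0$ and $\varphi''(0)=2\sigma$, where $\sigma\in\{-1,1\}$;*
- *$|\varphi'''|,|\varphi^{(4)}|\le M$ on $I\cap[-1,1]$;*
- *if $\sigma=1$, then $\varphi(u)\ge\min\{u^2,|u|\}/M$ on $I$.*

*Then some quadric that is valid for $\varphi$ on $I$ cuts off all points $(u,\varphi(u)-d)$ with $u\in I$, $0<d\le r$ and $|u|\le rd^{1/4}$.*

*Proof.* Put $\mu=\varphi'''(0)/6$ and
$$q(u,w)=w-\sigma u^2-\sigma\mu uw+Tw^2.$$
For $u\in I$ with $|u|\le1/M$, Taylor's theorem gives $u^2/2\le|\varphi(u)|\le2u^2$ and
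$$q(u,\varphi(u))=R(u)+T\varphi(u)^2,\qquad|R(u)|\le C_1u^4,$$
where $C_1$ depends only on $M$. Choose $T=\max\{4C_1,2M^4\}$. Then
$$0\le q(u,\varphi(u))\le(C_1+4T)u^4\qquad\text{for }|u|\le1/M.\tag{3}$$

*Validity for $\sigma=1$.* Let $w\ge\varphi(u)$, so that $w\ge0$. If $|u|\le1/M$, then $q(u,\cdot)$ increases on $[0,\infty)$, and (3) gives $q(u,w)\ge0$. Otherwise $|u|\le M^2w$, and so $q(u,w)\ge(T-M^4-M^3)w^2\ge0$.

*Validity for $\sigma=-1$.* Since $T\ge\mu^2$, the quadric is convex and
$$q\ge w+\tfrac12(u^2+Tw^2)\ge\tfrac12(u^2-1/T).$$
The convex set $\{(u,w):u\in I,\ q<0\}$ thus lies in the strip $|u|<1/M$. By (3), it does not meet the graph. It contains $(0,-1/(2T))$, so it lies entirely below the graph.

*Points cut off.* We have
$$q(u,\varphi(u)-d)=q(u,\varphi(u))-d\,\bigl(1-\sigma\mu u+2T\varphi(u)-Td\bigr).$$
If $r$ is small in terms of $M$, the bracket is at least $1/2$ in the stated range. By (3), the first term is at most $(C_1+4T)r^4d<d/2$. ∎

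Apart from the zeros of $f''$, the points left out by this construction form the set
$$U=\{\tau\in\mathcal D:\ f''(\tau)>0\text{ and }\ell_\tau(x)=f(x)\text{ for some }x\in\mathcal D\setminus\{\tau\}\}.$$
Only this set contributes at the scale $\varepsilon^{-1/2}$.

**Theorem 4 (Asymptotic constant).** *For every analytic $f$,*
$$\limsup_{\varepsilon\to0}\sqrt{8\varepsilon}\,N(f,\varepsilon)\le\int_U\sqrt{f''}.$$
*If $f$ has exactly one inflection point, then*
$$\lim_{\varepsilon\to0}\sqrt{8\varepsilon}\,N_0(f,\varepsilon)=\lim_{\varepsilon\to0}\sqrt{8\varepsilon}\,N(f,\varepsilon)=\int_U\sqrt{f''}>0.$$

*Proof.* The upper bound uses flat ellipses, which act like tangent segments, near $U$ and the zeros of $f''$. Elsewhere it uses Lemma 3. The details are in Appendix A.1.

For the lower bound, let $\xi$ be the inflection point. After reflecting $x$ if necessary, $f$ is concave on $[\underline x,\xi]$ and convex on $[\xi,\overline x]$. The function $b(\tau)=\ell_\tau(\underline x)-f(\underline x)$ satisfies $b(\underline x)=0$ and $b'(\tau)=f''(\tau)(\underline x-\tau)$. It is therefore positive at $\xi$ and strictly decreasing afterwards. Let $x^*>\xi$ be the largest point of $\mathcal D$ with $b(x^*)\ge0$.

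For $\tau>\xi$, the function $f-\ell_\tau$ is positive on $[\xi,\overline x]\setminus\{\tau\}$ and concave on $[\underline x,\xi]$. It has a second zero exactly when $b(\tau)\ge0$. Thus $U=(\xi,x^*]$ up to finitely many points. Apply Lemma 1 and (1) with $x_0=\underline x$, $\alpha=\xi$ and $\beta\in(\xi,x^*)$. Then let $\beta\to x^*$. ∎

The examples in [8, Section 3.2.2] show that neither the number of parabolas nor the number of linear pieces is always the smaller one. For general quadrics, Theorem 4 and (1) decide the comparison. If $f$ is analytic and not affine, then $\int_U\sqrt{f''}<\int_{\mathcal D}\sqrt{|f''|}$, so fewer quadrics than pieces are needed for all small $\varepsilon$.

**Theorem 5 (Optimal order).** *Let $f$ be analytic and non-conic. Then $N_{\rm para}(f,\varepsilon)=\Theta(\varepsilon^{-1/2})$, and both $N_0(f,\varepsilon)$ and $N(f,\varepsilon)$ are*

(a) *$\Theta(\varepsilon^{-1/4})$ if $f$ is convex or concave on $\mathcal D$;*

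(b) *$\Theta(\varepsilon^{-1/2})$ if $f$ has an inflection point.*

*Proof.* Lemma 2 and (2) give the claim on $N_{\rm para}$, the lower bound in (a), and the upper bound in (b).

For the lower bound in (b), restrict $f$ to a subinterval with exactly one inflection point. This cannot increase $N_0$, and Theorem 4 applies.

The upper bound in (a) applies Lemma 3 at a scale adapted to the distance from the zeros of $f''$. The details are in Appendix A.2. ∎

### 3.2. Sine and Cosine Together

We now consider quadrics in $(x,s,c)$ that are nonnegative on the helix $\{(x,\sin x,\cos x):x\in\mathcal D\}$. Let $N_{\rm sc}(\varepsilon)$ be the least number of them that cut off all points of $\mathcal D\times\mathbb R^2$ with
$$\max\{|s-\sin x|,\,|c-\cos x|\}>\varepsilon.$$
If $|\mathcal D|>\pi/2$, one of the two functions has an inflection point. By Theorem 5, relaxing them separately then takes $\Omega(\varepsilon^{-1/2})$ quadrics.

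The joint relaxation moves a single quadric along the helix. Define
$$Q(x,s,c)=9x^2+12xs+c^2+40c-41,$$
$$Q_\tau(x,s,c)=Q(x-\tau,\ s\cos\tau-c\sin\tau,\ c\cos\tau+s\sin\tau).$$

**Lemma 6 (Explicit relaxation).** *Every $Q_\tau$ is nonnegative on the helix. Let $\underline x=\tau_0<\dots<\tau_K=\overline x$ have gaps at most $h\le3/2$. If $x\in\mathcal D$ and*
$$s^2+c^2=1,\qquad Q_{\tau_k}(x,s,c)\ge0\quad(k=0,\dots,K),$$
*then the Euclidean distance from $(s,c)$ to $(\sin x,\cos x)$ is at most $h^7/10^4$.*

*Proof.* On the helix, $Q_\tau$ equals $G(x-\tau)$, where
$$G(t)=9t^2+12t\sin t+\tfrac12\cos2t+40\cos t-\tfrac{81}2.$$
The Laplace transform of $G$ is
$$\frac{18}{z^3}+\frac{24z}{(z^2+1)^2}+\frac{z}{2(z^2+4)}+\frac{40z}{z^2+1}-\frac{81}{2z}=\frac{72}{z^3(z^2+1)^2(z^2+4)}.$$
On $[0,\infty)$, the function $G/72$ is therefore the convolution of $1-\cos t$, $1-\cos t$ and $(1-\cos2t)/4$. Each factor lies between $0$ and $t^2/2$. Since $G$ is even,
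$$0\le G(t)\le72\,t^8/8!=t^8/560\qquad\text{for all }t\in\mathbb R.\tag{4}$$
This proves the first claim.

For the second, write $(s,c)=(\sin(x+v),\cos(x+v))$ with $|v|\le\pi$. The distance in question is $e=2\sin(|v|/2)$. Since $Q(-x,-s,c)=Q(x,s,c)$, we may reflect the point and the grid and assume $v\ge0$. Choose $k$ such that $\psi=x-\tau_k$ lies in $[0,h]$, and put $F(t)=Q(\psi,\sin t,\cos t)$. By assumption, $F(\psi+v)\ge0$.

If $\psi=0$, then $F(v)=(\cos v-1)(\cos v+41)$, and so $v=0$.

Let $\psi>0$. On $[\pi-\psi,\pi+\psi]$ we have $\cos t\le0$ and hence $F(t)\le9\psi^2+12\psi-41<0$. It follows that $\psi+v<\pi-\psi$. On $[\psi,\pi-\psi]$,
$$F'(t)=12\psi\cos t-2\sin t\cos t-40\sin t\le-28\sin t.$$
Here we use $\psi\cos t\le\sin t$ for $t\le\pi/2$, and $-1\le\cos t\le0$ otherwise. Integration gives
$$0\le F(\psi+v)\le G(\psi)-28\,e\sin(\psi+v/2)\le G(\psi)-28\,e\sin\psi.$$
By (4) and $\psi/\sin\psi<1.51$, we obtain $e\le1.51\,h^7/15680\le h^7/10^4$. ∎

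**Theorem 7 (Optimal order for the helix).** *For $0<\varepsilon\le10^{-3}$,*
$$N_{\rm sc}(\varepsilon)\le\left\lceil|\mathcal D|\,(10^4\varepsilon)^{-1/7}\right\rceil+3.$$
*For every fixed $\mathcal D$, we have $N_{\rm sc}(\varepsilon)=\Theta(\varepsilon^{-1/7})$.*

*Proof.* For the upper bound, apply Lemma 6 with $h=(10^4\varepsilon)^{1/7}<3/2$. The circle counts as two inequalities.

For the lower bound, let $E$ be the real solution space of $\partial^3(\partial^2+1)^2(\partial^2+4)g=0$. Its complexification has the basis $1,t,t^2,e^{\pm it},te^{\pm it},e^{\pm2it}$. Appendix A.3 shows that there are $\lambda_0\in(0,1]$ and $C$ with the following property. On every interval $I$ of length $\lambda\le\lambda_0$, each nonzero $g\in E$ has at most eight zeros and satisfies
$$\sup_I|g^{(j)}|\le C\lambda^{-j}\sup_I|g|\qquad(j\le8).\tag{5}$$

Fix a compact interval $J$ in the interior of $\mathcal D$ with $0<|J|\le\lambda_0$, and put $\eta=2\varepsilon$. For small $\varepsilon$, all points $(t+\eta,\sin t,\cos t)$ with $t\in J$ must be cut off, because their Euclidean error is $2\sin\varepsilon>\sqrt2\,\varepsilon$.

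Let $q$ be a quadric that is nonnegative on the helix. Write
$$q(x,\sin t,\cos t)=ax^2+xT_1(t)+T_2(t),$$
where $T_j$ is a trigonometric polynomial of degree at most $j$. With $g=at^2+tT_1+T_2$ and $g_1=2at+T_1$, we have
$$q(t+\eta,\sin t,\cos t)=g(t)+\eta g_1(t)+\eta^2a.\tag{6}$$
Both $g$ and the right-hand side of (6) belong to $E$. Moreover,
$$g_1=\tfrac1{12}\,\partial(\partial^2+1)(\partial^2+4)(5\partial^2+3)\,g,\qquad a=\tfrac18\,\partial^2(\partial^2+1)^2(\partial^2+4)\,g.\tag{7}$$
Indeed, the first operator maps $t^2\mapsto2t$, $t\mapsto1$ and $te^{\pm it}\mapsto e^{\pm it}$, and it annihilates the other basis functions. The second maps $t^2\mapsto1$ and annihilates the rest. The exponent $1/7$ comes from the first operator having order only seven.

Suppose that (6) is negative somewhere on $J$. Then $g\ne0$ by (7), and the set where (6) is negative consists of at most nine subintervals of $J$. On one of them, of length $\lambda$, we have $0\le g\le\eta|g_1|+\eta^2|a|$. Taking suprema and using (5) and (7) gives
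$$1\le C(\eta\lambda^{-7}+\eta^2\lambda^{-8})\le C\bigl(\eta\lambda^{-7}+(\eta\lambda^{-7})^2\bigr).$$
Hence $\lambda\le C\varepsilon^{1/7}$, with $C$ independent of $q$. Covering $J$ thus takes $\Omega(\varepsilon^{-1/7})$ quadrics. ∎

## 4. Comparison of Relaxation Sizes

We evaluate the bounds on three examples from [8]. The table summarizes the outcome.

| Constraints | Domain | Parabolas in [8] | General quadrics |
|---|---|---|---|
| $\sin x\le y$ | $[0,2\pi]$ | 44 for $\varepsilon=10^{-3}$ | at least 11 for $\varepsilon=10^{-3}$ |
| $\ln x\le y$ | $[e^{-4},e^2]$ | 13 for $\varepsilon=10^{-1}$ | 13 suffice for $\varepsilon=10^{-4}$ |
| $s=\sin x$, $c=\cos x$ | $[0,2\pi]$ | 183 for $\varepsilon=10^{-3}$ | 8 suffice for $\varepsilon=10^{-3}$ |

### 4.1. Sine

On $[0,2\pi]$ we have $U=(\pi,x^*]$, where $x^*\approx4.4934$ solves $\tan x=x$. By Theorem 4, $\sqrt\varepsilon\,N(\sin,\varepsilon)$ tends to approximately $0.346$. The corresponding PWL constant is approximately $1.694$.

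For $\varepsilon=10^{-3}$, apply Lemma 1 with $x_0=0$ and $[\alpha,\beta]=[\pi,4.49]$, where $\ell_\beta(0)>0.01$. A chord over a subinterval $I=[m-a,m+a]$ has midpoint error
$$\frac12\int_0^a(a-t)\bigl(f''(m+t)+f''(m-t)\bigr)\,dt\ \ge\ \frac a4\int_If''\ \ge\ \frac18\Bigl(\int_I\sqrt{f''}\Bigr)^2.$$
The first step is Chebyshev's integral inequality: both factors decrease, because $f''$ is concave here. The second is the Cauchy–Schwarz inequality. Since $\int_\pi^{4.49}\sqrt{-\sin x}\,dx>0.97$, we get $N_0\ge0.97/\sqrt{0.008}>10$. So general quadrics save at most a factor of four over the 44 parabolas in [8, Table 2].

### 4.2. Logarithm

Here the fourth-order cuts have a closed form. For $\theta\in\mathbb R$ and $v=y-\theta$, put
$$q_\theta(x,y)=v^2+4v+6-(6-2v)e^{-\theta}x.$$
Let $x>0$. If $v\ge3$, then $q_\theta>0$. If $v<3$, then $q_\theta\ge0$ is equivalent to
$$\ln x-y\le\ln\frac{v^2+4v+6}{6-2v}-v=\int_0^v\frac{t^3\,dt}{(3-t)(t^2+4t+6)}.$$
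The integral is nonnegative, so $q_\theta$ is valid. For $|v|\le1$, the denominator is at least 12 and the integral is at most $v^4/48$.

Cover $[\ln\underline x,\ln\overline x]$ by intervals of radius $(48\varepsilon)^{1/4}$, take their centers as the values of $\theta$, and add $y\ge\ln\underline x$. Points with $y\ge\ln\overline x$ need no cut. This gives
$$N(\ln,\varepsilon)\le\left\lceil\frac{\ln(\overline x/\underline x)}{2(48\varepsilon)^{1/4}}\right\rceil+1\qquad(\varepsilon\le1/48).$$
On $[e^{-4},e^2]$ with $\varepsilon=10^{-4}$, the bound is 13.

### 4.3. Sine and Cosine

For $\varepsilon=10^{-3}$, [8, Table 2] lists $44+44$ parabolas for the two sides of the sine on $[0,2\pi]$. It lists $44+51$ for the sine on $[-\pi/2,3\pi/2]$, which is the cosine on $[0,2\pi]$ up to a shift and a sign. The total is 183. Theorem 7 needs 8 inequalities at this tolerance, and 16 at $\varepsilon=10^{-6}$.

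## 5. Conclusion

For one analytic, non-conic constraint relaxed in its own variables, parabolas have optimal order exactly when there is an inflection point. Otherwise, general quadrics reduce the order from $\varepsilon^{-1/2}$ to $\varepsilon^{-1/4}$, and no further. In particular, branching at all inflection points makes the better order available in each subproblem. For a sine and cosine of the same variable, the optimal order is $\varepsilon^{-1/7}$ without any branching.

The lower bounds do not apply to formulations with additional variables. Also, general quadrics contain several products where PARA contains only $x^2$, so the effect on solver run times remains to be tested. The exact constants in Theorems 5(a) and 7 are open, as is the constant for several inflection points.

## Appendix A. Proofs for the Theorems in Section 3

An affine $f$ needs one inequality. We therefore assume that $f$ is not affine, so that $Z=\{x\in\mathcal D:f''(x)=0\}$ is finite. For $\tau\in\mathcal D\setminus Z$ and a scale $\rho>0$, put
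$$m=\tfrac12|f''(\tau)|\rho^2,\qquad\varphi_\tau(u)=\frac{(f-\ell_\tau)(\tau+\rho u)}{m},\qquad u\in\frac{\mathcal D-\tau}{\rho}.$$
Affine changes of coordinates preserve quadrics. So if $\varphi_\tau$ satisfies the hypotheses of Lemma 3, one valid quadric cuts off all points $(x,f(x)-d)$ with $x\in\mathcal D$ and
$$0<d\le rm,\qquad|x-\tau|\le r\rho\,(d/m)^{1/4}.\tag{8}$$

### A.1. Upper Bound in Theorem 4

The set $U\cup Z$ is compact. To see this, let points $\tau_n\in U$ converge to $\tau\notin Z$. Then $f''>0$ near $\tau$, so the second intersections of the tangents $\ell_{\tau_n}$ with the graph stay away from $\tau$. A limit point of these intersections shows that $\tau\in U$.

Fix $\delta\in(0,1)$. Choose a finite union $W\supseteq U\cup Z$ of relatively open intervals of $\mathcal D$ such that $W\setminus U$ has measure at most $\delta$. Constants may now depend on $\delta$. By (2), it suffices to cut off the depths in $(\varepsilon,d_0]$ for a small constant $d_0>0$.

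*Outside $W$.* Take $\rho=1$. On the compact set $\mathcal D\setminus W$, the value $|f''(\tau)|$ is bounded away from zero. If $f''(\tau)>0$ there, the quotient $(f(x)-\ell_\tau(x))/(x-\tau)^2$, extended continuously to $x=\tau$, is positive for all $x\in\mathcal D$. By compactness, it has a positive lower bound that is uniform in $x$ and $\tau$. Thus Lemma 3 applies with a common $M$. By (8), $O(\varepsilon^{-1/4})$ quadrics suffice over $\mathcal D\setminus W$.

*Inside $W$.* For $\tau\in\mathcal D$, put $u=x-\tau$, $w=y-\ell_\tau(x)$ and
$$q=w+\tfrac\kappa2u^2+Tw^2,\qquad\kappa=\max\{-f''(\tau),0\}+\delta.$$
If $q<0$, then $w<-\kappa u^2/2$ and $u^2<1/(2\delta T)$. Choose $T$ so large that $f''$ varies by at most $\delta$ over distances up to $(2\delta T)^{-1/2}$ in $\mathcal D$. Then $f''\ge-\kappa$ between $\tau$ and $x$, and hence $w<f(x)-\ell_\tau(x)$. So $q$ is valid.

Let $\gamma=\max\{f'',0\}$. At depth $d$, we have $w=f''(\tau)u^2/2+O(|u|^3)-d$. Uniformly in $\tau$, this gives
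$$q\le\tfrac12(\gamma(\tau)+\delta)u^2+C|u|^3-d+2Td^2\le\tfrac12(\gamma(\tau)+2\delta)u^2-(1-\delta)d$$
for small $|u|$ and $d\le\delta/(2T)$. For small $\varepsilon$, the quadric therefore cuts off all depths in $(\varepsilon,d_0]$ over an interval with center $\tau$ and length
$$\sqrt{8(1-\delta)\varepsilon/(\gamma(\tau)+2\delta)}.$$
Cover $W$ by such intervals. Since $\gamma$ is continuous, Riemann sums give
$$\limsup_{\varepsilon\to0}\sqrt{8\varepsilon}\,N(f,\varepsilon)\le(1-\delta)^{-1/2}\int_W\sqrt{\gamma+2\delta}.$$
Letting $\delta\to0$ proves the claim. ∎

### A.2. Upper Bound in Theorem 5(a)

Let $f$ be convex or concave. Put
$$\rho(\tau)=\tfrac12\min\{1,\operatorname{dist}(\tau,Z)\},\qquad m(\tau)=\tfrac12|f''(\tau)|\rho(\tau)^2,$$
with $\rho=1/2$ if $Z$ is empty. Near $z\in Z$, we can write $f''(x)=(x-z)^{k-2}g(x)$ with $k\ge3$, $g$ analytic and $g(z)\ne0$. So $m(x)$ is comparable to $|x-z|^k$ there.

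The same factorization, together with compactness away from $Z$, shows that
$$|f''(x)|\ge|f''(\tau)|/C,\qquad|f^{(j)}(x)|\le C|f''(\tau)|\rho(\tau)^{2-j}\quad(j=3,4)$$
for all $\tau\in\mathcal D\setminus Z$ and $x\in\mathcal D$ with $|x-\tau|\le\rho(\tau)$. These estimates give the derivative bounds of Lemma 3 with a common $M$. If $f$ is convex, they also give $\varphi_\tau(u)\ge u^2/M$ for $|u|\le1$, and convexity then gives $\varphi_\tau(u)\ge|u|/M$ for $|u|\ge1$. Hence (8) holds with one $r$ for all $\tau\in\mathcal D\setminus Z$.

*Shallow points.* Cover $\mathcal D\setminus Z$ by compact intervals $J_i$. Near each $z\in Z$, use the dyadic intervals $2^{-n-1}\le\pm(x-z)\le2^{-n}$ that lie in $\mathcal D$. Use finitely many further intervals away from $Z$. Let $m_i=\min_{J_i}m$. On $J_i$ we have $m\le Cm_i$ and $|J_i|\le C\rho$. Also $\sum_im_i^{1/4}<\infty$, by comparison with geometric series.

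If $rm_i>\varepsilon$, choose $O((m_i/\varepsilon)^{1/4})$ equidistant points $\tau\in J_i$. By (8), their quadrics cut off all depths in $(\varepsilon,rm_i]$ over $J_i$. In total, this takes $O(\varepsilon^{-1/4})$ quadrics. Every remaining point of depth $d>\varepsilon$ satisfies $m(x)\le Cd$.

*Remaining points.* By (2), we may assume $d\le d_0$ for a small constant $d_0$. Split these depths into $O(\log(1/\varepsilon))$ layers $(\Delta,2\Delta]$ with $\Delta\le d_0$. A remaining point in such a layer satisfies $|x-z|\le C\Delta^{1/k}$ for some $z\in Z$ and its exponent $k$.

Cover these values of $x$ by $O(1)$ intervals $|x-\tau|\le h$, with centers $\tau$ in the same range and $h=c_0\Delta^{1/k}$. Within distance $O(\Delta^{1/k})$ of $z$, we have $|f''|=O(\Delta^{1-2/k})$. A small constant $c_0$ therefore ensures $|f-\ell_\tau|\le\Delta/4$ for $|x-\tau|\le2h$. Consider
$$q=\Bigl(\frac{x-\tau}{2h}\Bigr)^2+\Bigl(\frac{y-\ell_\tau(x)+3\Delta/2}{\Delta}\Bigr)^2-1.$$
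If $q<0$, then $|x-\tau|<2h$ and $y<\ell_\tau(x)-\Delta/2<f(x)$. So $q$ is valid. At a point of the layer with $|x-\tau|\le h$, we have $q\le\frac14+\frac9{16}-1<0$.

Each layer thus takes $O(1)$ quadrics, and $N(f,\varepsilon)=O(\varepsilon^{-1/4})$. ∎

### A.3. The Space $E$ in Theorem 7

The space $E$ is translation invariant, so it suffices to consider $I=[0,\lambda]$. Suppose that no $\lambda_0$ and $C$ have the stated property. Then there are $\lambda_n\to0$ and nonzero $g_n\in E$ such that $g_n$ has nine zeros in $[0,\lambda_n]$ or violates (5) with $C=n$. Passing to a subsequence, we may assume that the same alternative holds for all $n$.

The functions $y_n(u)=g_n(\lambda_nu)$ solve
$$\partial^3(\partial^2+\lambda_n^2)^2(\partial^2+4\lambda_n^2)\,y_n=0.$$
Scale them so that $(y_n(0),\dots,y_n^{(8)}(0))$ has norm one. Solutions depend continuously on the coefficients and initial values. Hence a subsequence converges in $C^8[0,1]$ to a nonzero polynomial $y$ of degree at most eight.

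In the first alternative, Rolle's theorem shows that each of $y,y',\dots,y^{(8)}$ has a zero in $[0,1]$. But one of them is a nonzero constant. In the second alternative, $\sup_{[0,1]}|y_n|\to0$, so $y=0$. Both are contradictions. ∎
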